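# A SHORT PROOF OF PONTRYAGIN'S PRINCIPLE FOR STATE-CONSTRAINED CONTROL OF MONOTONE SEMILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the minimum principle of Bonnans and Casas for monotone semilinear elliptic equations with a pointwise inequality constraint on the state. The state equation is penalized exactly, and one application of the Hahn–Banach theorem yields all the multipliers, including the adjoint state. The qualified principle is proved under strong stability of the optimal cost on the right. The nonqualified principle needs no stability. It is proved when the constraint is inactive on the boundary, a condition that is implicit in the original proof and cannot be dropped.

**Key words.** Pontryagin's principle, semilinear elliptic equations, state constraints, exact penalization

**AMS subject classifications.** 49K20, 35J61

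## 1. Introduction

Bonnans and Casas [2, Theorems 3.3 and 3.4] proved two forms of Pontryagin's principle for semilinear elliptic equations with pointwise state constraints. In the weak form the multiplier of the cost may vanish, and in the strong form it equals one. Neither requires a convex control set or differentiability in the control. Their proof develops a minimum principle for approximate solutions of unconstrained problems, using Ekeland's principle and a regularization of the cost. It then passes to the limit in two different families of penalized problems.

The other standard proof combines Ekeland's principle with an expansion of the state under diffuse perturbations of the control. It gives the weak principle without a stability assumption; see Yong [16], Casas [4], Casas and Yong [5], and Li and Yong [12]. Relaxation by Young measures was studied by Arada and Raymond [1], and problems with integral constraints by Raitums [13].

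In this article the state and the control are independent variables. A comparison argument shows that the uniform distance from any continuous function to the true state is at most twice its residual in the integral form of the equation. Hence the residual is an exact penalty. With the state variable frozen, the values of the cost and the residual form a set with convex closure. We may therefore differentiate along a segment and apply the Hahn–Banach theorem. The resulting functional contains the whole optimality system, and the weak and strong principles differ only in the choice of one sublinear function.

This dispenses with Ekeland's principle, limits of approximate multipliers and Young measures. The control-to-state map is never expanded, and even its continuity is not needed. No linearized or adjoint equation has to be solved, since the adjoint equation appears as an identity between the multipliers.

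The ingredients have precedents. The closest scheme is the extremal principle of Ioffe and Tihomirov [11], which also separates state from control and exploits approximate convexity in the control. It relies on a generalized Lyusternik theorem and on multiparameter families of variations with uniform estimates. Here these are replaced by the comparison argument and by mixing two controls in equal parts, the simplest case of classical chattering (Warga [15]). The penalized function in the weak case is that of Ioffe's reduction theorem [9]. For ordinary differential equations, exact penalization of the dynamics is used by Ioffe [10] to prove the maximum principle and is studied by Dolgopolik and Fominyh [7]. The passage from strong stability to an exact penalty for the constraint is the one used in [2], and goes back to Clarke [6] and Burke [3]. What we contribute is the simplified proof. The extension to variational inequalities in [2, Section 7] is not considered.

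Section 2 describes the problem and proves the residual estimate. Section 3 states the two principles. Section 4 contains the argument common to both, and Sections 5 and 6 deduce them.

## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded open set with Lipschitz boundary $\Gamma$, and let $K\subset\mathbb R^m$ be nonempty. The state equation is

$$Ay=f(x,y(x),u(x))\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.1}$$

where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic and $a_{ij}\in C^{0,1}(\overline\Omega)$. Its formal adjoint is denoted by $A^\star$.

The functions $f,L:\Omega\times\mathbb R\times K\to\mathbb R$ are measurable in $x$ and of class $C^1$ in $y$. The function $g:\overline\Omega\times\mathbb R\to\mathbb R$ and its derivative $g_y$ are continuous. As in [2], we assume that for all $(x,y,v)$

$$\begin{cases}
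|f(x,0,v)|+|f_y(x,y,v)|\le M_1(x)+\eta(|y|),\\
|L(x,0,v)|+|L_y(x,y,v)|\le M_2(x)+\eta(|y|),\\
f_y(x,y,v)\le0.
\end{cases} \tag{2.2}$$

Here $\eta$ is increasing, $M_2\in L^1(\Omega)$, and $M_1\in L^s(\Omega)$ with $2\le s<\infty$ and $s>n/2$.

The set $\mathcal K$ of controls consists of the maps $u:\Omega\to K$ such that $f(x,y,u(x))$ and $L(x,y,u(x))$ are measurable in $(x,y)$, or equivalently in $x$ for each $y$. It contains the constant maps. It also contains any map that agrees with one control on a measurable set and with another on the complement.

We write $\|\cdot\|_\infty$ for the norm of $C(\overline\Omega)$, and $C_0(\Omega)$ for the subspace of functions vanishing on $\Gamma$. The duals of these two spaces are the spaces of measures $M(\overline\Omega)$ and $M(\Omega)$.

Let $Gb\in H_0^1(\Omega)$ be the solution of the linear equation $Ay=b$. The only regularity results we use are the classical estimates

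$$\begin{aligned}
\|Gb\|_{C^{0,\theta}(\overline\Omega)}&\le c\,\|b\|_{L^s(\Omega)} &&\text{for } b\in L^s(\Omega),\\
\|Gb\|_\infty&\le c_q\|b\|_{W^{-1,q}(\Omega)} &&\text{for } b\in C_c^\infty(\Omega),\ n<q<\infty,
\end{aligned} \tag{2.3}$$

the first holding for some $\theta\in(0,1)$. See Stampacchia [14] or Gilbarg and Trudinger [8, Theorems 8.16 and 8.29]; for $n=1$ they follow by integration.

By the first estimate, $G:L^s(\Omega)\to C(\overline\Omega)$ is compact. Its transpose sends $\nu\in M(\overline\Omega)$ to the function $p=G^*\nu\in L^{s'}(\Omega)$ defined by

$$\int_\Omega pb\,dx=\int_{\overline\Omega}Gb\,d\nu\qquad\forall b\in L^s(\Omega).$$

By the second estimate, $p$ belongs to the dual $W_0^{1,q'}(\Omega)$ of $W^{-1,q}(\Omega)$ for every $q>n$. Taking also $b=A\varphi$ with $\varphi\in C_c^\infty(\Omega)$, we obtain

$$G^*\nu\in W_0^{1,\sigma}(\Omega)\quad\forall\sigma<\frac n{n-1},\qquad A^\star G^*\nu=\nu\ \text{ in }\Omega. \tag{2.4}$$

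Put $R=2\|G\|\,\|M_1+\eta(0)\|_{L^s(\Omega)}$, where $\|G\|$ is the operator norm from $L^s(\Omega)$ to $C(\overline\Omega)$.

**THEOREM 2.1.** *For each $u\in\mathcal K$, equation (2.1) has a unique solution $y_u\in H_0^1(\Omega)\cap C(\overline\Omega)$. It satisfies $\|y_u\|_\infty\le R$ and*

$$\|y_u-w\|_\infty\le2\,\|Gf(\cdot,w,u)-w\|_\infty\qquad\forall w\in C(\overline\Omega). \tag{2.5}$$

*Proof.* Let $y$ be a solution. Set $\zeta=Gf(\cdot,w,u)$, $\varepsilon=\|\zeta-w\|_\infty$ and $\varphi=(y-\zeta-\varepsilon)^+\in H_0^1(\Omega)$. Where $\varphi>0$ we have $y>\zeta+\varepsilon\ge w$. Testing the equation for $y-\zeta$ with $\varphi$ therefore gives

$$\sum_{i,j}\int_\Omega a_{ij}\,\partial_{x_i}\varphi\,\partial_{x_j}\varphi\,dx=\int_\Omega[f(x,y,u)-f(x,w,u)]\,\varphi\,dx\le0.$$

Thus $\varphi=0$ and $y\le\zeta+\varepsilon\le w+2\varepsilon$. Symmetrically, $y\ge w-2\varepsilon$. This proves (2.5) for every solution. Taking for $w$ another solution gives uniqueness, and taking $w=0$ gives the bound $R$.

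For existence, let $T$ be the projection of $\mathbb R$ onto $[-R,R]$. The map $y\mapsto Gf(\cdot,Ty,u)$ is continuous on $C(\overline\Omega)$ and has relatively compact range, so Schauder's theorem gives a fixed point $y$. The function $f(x,Ty,u)$ is again nonincreasing in $y$, so the preceding argument with $w=0$ gives $\|y\|_\infty\le R$. Hence $Ty=y$, and $y$ solves (2.1). □

For every $w\in C(\overline\Omega)$ and $u\in\mathcal K$, let $J(w,u)=\int_\Omega L(x,w(x),u(x))\,dx$. Given $\delta>0$, the control problem is

$$(P_\delta)\qquad\min\big\{J(y_u,u):\ u\in\mathcal K,\ \ g(x,y_u(x))\le\delta\ \ \forall x\in\Omega\big\}.$$

## 3. The weak and strong minimum principles

**DEFINITION 3.1** (see [2]). *Problem $(P_\delta)$ is weakly stable on the right if $\inf(P_{\delta'})\to\inf(P_\delta)$ as $\delta'\searrow\delta$. It is strongly stable on the right if, for some $\epsilon,r>0$,*

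$$\inf(P_\delta)-\inf(P_{\delta'})\le r(\delta'-\delta)\qquad\forall\delta'\in[\delta,\delta+\epsilon]. \tag{3.1}$$

The Hamiltonian is $H_\alpha(x,y,v,p)=\alpha L(x,y,v)+pf(x,y,v)$. The pointwise form of the principle uses one of the following conditions, in which $\Omega_0\subset\Omega$ is a set of full measure.

**H1)** Every point of $\Omega_0$ is a Lebesgue point of $f(\cdot,y(\cdot),v)$ and $L(\cdot,y(\cdot),v)$, for all $y\in C_0(\Omega)$ and $v\in K$.

**H2)** For $x\in\Omega_0$, the functions $f(x,y,v)$ and $L(x,y,v)$ are continuous in $v$.

From now on $\bar u$ is a solution of $(P_\delta)$, $\bar y=y_{\bar u}$ and $\bar J=J(\bar y,\bar u)$.

**THEOREM 3.2** (Weak principle). *Assume that*

$$g(x,0)<\delta\qquad\forall x\in\Gamma. \tag{3.2}$$

*Then there are $\bar\alpha\ge0$, $\bar\mu\in M(\Omega)$ and $\bar p$, belonging to $W_0^{1,\sigma}(\Omega)$ for all $\sigma<n/(n-1)$, such that*

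$$\bar\alpha+\|\bar\mu\|_{M(\Omega)}>0, \tag{3.3}$$

$$A^\star\bar p=f_y(x,\bar y,\bar u)\,\bar p+\bar\alpha L_y(x,\bar y,\bar u)+g_y(x,\bar y)\,\bar\mu\quad\text{in }\Omega, \tag{3.4}$$

$$\int_\Omega\big(z-g(x,\bar y)\big)\,d\bar\mu\le0\qquad\forall z\in C_0(\Omega)\text{ with }z\le\delta, \tag{3.5}$$

*and, for each $v\in K$,*

$$H_{\bar\alpha}(x,\bar y(x),\bar u(x),\bar p(x))\le H_{\bar\alpha}(x,\bar y(x),v,\bar p(x))\quad\text{a.e. in }\Omega. \tag{3.6}$$

*If* **H1)** *or* **H2)** *holds, then also*

$$H_{\bar\alpha}(x,\bar y(x),\bar u(x),\bar p(x))=\min_{v\in K}H_{\bar\alpha}(x,\bar y(x),v,\bar p(x))\quad\text{a.e. in }\Omega. \tag{3.7}$$

**THEOREM 3.3** (Strong principle). *If $(P_\delta)$ is strongly stable on the right, the conclusions of Theorem 3.2 hold with $\bar\alpha=1$, whether or not (3.2) is satisfied.*

Theorem 3.3 is [2, Theorem 3.4], with the factor $\bar p$ missing from [2, (3.14)] restored. Theorem 3.2 differs from the printed statement of [2, Theorem 3.3] in two respects: weak stability is not assumed, and (3.2) is.

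Feasibility already forces $g(\cdot,0)\le\delta$ on $\Gamma$, so (3.2) only excludes equality. The condition is used tacitly in [2]. The proof of nontriviality there tests a weak* limit in $M(\Omega)$ against $g(\cdot,\bar y)$. This treats $g(\cdot,\bar y)$ as an element of $C_0(\Omega)$, in which case $g(\cdot,0)=0<\delta$ on $\Gamma$. Without (3.2) our proof still gives (3.4)–(3.7), but the norm in (3.3) must include a possible mass on $\Gamma$. The next example shows that the literal statement can then fail.

**REMARK 3.4.** Take $\Omega=(0,1)$, $Ay=-y''$, $K=[-1,1]$, $f=u$, $L=-u$, $g=y+1$ and $\delta=1$. A state $y$ has cost $y'(1)-y'(0)$ and satisfies $|y''|\le1$ and $|y'|\le1$.

Suppose that $y\le\tau$. If $c=y'(0)>0$, then $\tau\ge y(c)\ge c^2/2$. So $y'(0)\le\sqrt{2\tau}$, and likewise $y'(1)\ge-\sqrt{2\tau}$. Hence $-2\sqrt{2\tau}\le\inf(P_{1+\tau})\le0$ for all $\tau\ge0$. Thus $\bar u=0$ solves $(P_1)$, and $(P_1)$ is weakly stable on the right.

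However, (3.6) with $v=\pm1$ gives $\bar p=\bar\alpha$. Since $\bar p$ vanishes on $\Gamma$, both are zero, and (3.4) gives $\bar\mu=0$. So (3.3) fails.

## 4. Exact penalization and a multiplier rule

Let $X=\mathbb R\times C(\overline\Omega)\times C(\overline\Omega)$. We collect the cost, the constraint and the residual in the map $F:C(\overline\Omega)\times\mathcal K\to X$ given by

$$F(w,u)=\big(J(w,u)-\bar J,\ \ g(\cdot,w)-\delta,\ \ Gf(\cdot,w,u)-w\big).$$

**LEMMA 4.1.** *For each $w\in C(\overline\Omega)$, the closure of $F(w,\mathcal K)$ in $X$ is convex.*

*Proof.* Let $E_k=\{x\in\Omega:\sin(kx_1)>0\}$. Then $\int_{E_k}\varphi\,dx\to\frac12\int_\Omega\varphi\,dx$ for every $\varphi\in L^1(\Omega)$: this is clear for the indicator of a box in $\Omega$, and follows in general by density.

Given $u,u'\in\mathcal K$, let $u_k$ equal $u$ on $E_k$ and $u'$ elsewhere. Then

$$J(w,u_k)\to\tfrac12J(w,u)+\tfrac12J(w,u'),\qquad f(\cdot,w,u_k)\rightharpoonup\tfrac12f(\cdot,w,u)+\tfrac12f(\cdot,w,u')\ \text{ in }L^s(\Omega).$$

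As $G$ is compact, $F(w,u_k)\to\frac12F(w,u)+\frac12F(w,u')$ in $X$. So the closure of $F(w,\mathcal K)$ contains the midpoint of any two of its points. Being closed, it is convex. □

Recall that a function is sublinear if it is convex and positively homogeneous.

**PROPOSITION 4.2.** *Let $\psi:\mathbb R\times C(\overline\Omega)\to\mathbb R$ be sublinear and Lipschitz, with $\psi(t,h)\le0$ whenever $t\le0$ and $h\le0$. Suppose that*

$$\psi\big(J(y_u,u)-\bar J,\ g(\cdot,y_u)-\delta\big)\ge0\qquad\forall u\in\mathcal K. \tag{4.1}$$

*Then there are $\bar\alpha\ge0$, a nonnegative $\mu\in M(\overline\Omega)$ concentrated on $\{g(\cdot,\bar y)=\delta\}$, and $\bar p$, belonging to $W_0^{1,\sigma}(\Omega)$ for all $\sigma<n/(n-1)$, such that*

$$\bar\alpha t+\int_{\overline\Omega}h\,d\mu\le\psi(t,h)\qquad\forall(t,h), \tag{4.2}$$

*and (3.4)–(3.6) hold with $\bar\mu=\mu|_\Omega$.*

*Proof. Step 1: penalization.* Let $B=\{w\in C(\overline\Omega):\|w\|_\infty\le R+1\}$. By (2.2) and the continuity of $g_y$, the function $w\mapsto\psi(J(w,u)-\bar J,\,g(\cdot,w)-\delta)$ is Lipschitz on $B$, with a constant $\ell$ independent of $u$. By (4.1), its value at $w\in B$ is at least $-\ell\|w-y_u\|_\infty$. Define on $X$ the sublinear Lipschitz function

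$$\Phi(t,h,e)=\psi(t,h)+2\ell\|e\|_\infty.$$

Estimate (2.5) gives $\Phi(F(w,u))\ge0$ for all $w\in B$ and $u\in\mathcal K$. By Lemma 4.1 and the continuity of $\Phi$,

$$\Phi\ge0\ \text{ on }\operatorname{conv}F(w,\mathcal K)\qquad\forall w\in B. \tag{4.3}$$

Moreover, the point $\bar F=F(\bar y,\bar u)=(0,\,g(\cdot,\bar y)-\delta,\,0)$ satisfies $\Phi(\bar F)\le0$.

*Step 2: differentiation.* For $z\in C(\overline\Omega)$ put

$$Dz=\Big(\int_\Omega L_y(x,\bar y,\bar u)z\,dx,\ \ g_y(\cdot,\bar y)z,\ \ G\big(f_y(\cdot,\bar y,\bar u)z\big)-z\Big).$$

Fix $z$ and $u$, and let $\rho\searrow0$. By (2.2), dominated convergence in $L^1$ and $L^s$, and the uniform continuity of $g_y$ on compact sets,

$$F(\bar y+\rho z,\bar u)=\bar F+\rho Dz+o(\rho),\qquad F(\bar y+\rho z,u)=F(\bar y,u)+o(1).$$

We claim that $\Phi\ge0$ on the convex set

$$\mathcal C=\operatorname{conv}F(\bar y,\mathcal K)+\{Dz:z\in C(\overline\Omega)\}.$$

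Let $\xi=\sum_i\lambda_iF(\bar y,u_i)+Dz$, where the sum is a finite convex combination. Then

$$\xi_\rho:=(1-\rho)F(\bar y+\rho z,\bar u)+\rho\sum_i\lambda_iF(\bar y+\rho z,u_i)=(1-\rho)\bar F+\rho\xi+o(\rho).$$

For small $\rho$ we have $\bar y+\rho z\in B$, so (4.3) applies to $\xi_\rho$. Since $\Phi$ is convex and Lipschitz,

$$0\le\Phi(\xi_\rho)\le(1-\rho)\Phi(\bar F)+\rho\,\Phi(\xi)+o(\rho)\le\rho\,\Phi(\xi)+o(\rho).$$

Dividing by $\rho$ and letting $\rho\searrow0$ proves the claim.

*Step 3: the Hahn–Banach theorem.* For $\xi\in X$ let

$$\Phi_0(\xi)=\inf\{\Phi(\xi+\tau c):\ \tau\ge0,\ c\in\mathcal C\}.$$

By the claim, $-\Phi(-\xi)\le\Phi_0(\xi)\le\Phi(\xi)$. The function $\Phi_0$ is sublinear because $\mathcal C$ is convex, and $\Phi_0(-c)\le0$ for $c\in\mathcal C$. The Hahn–Banach theorem gives a linear functional $\Lambda\le\Phi_0$. Thus

$$\Lambda\le\Phi\ \text{ on }X,\qquad\Lambda\ge0\ \text{ on }\mathcal C.$$

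The first inequality makes $\Lambda$ continuous, so

$$\Lambda(t,h,e)=\bar\alpha t+\int_{\overline\Omega}h\,d\mu+\int_{\overline\Omega}e\,d\nu$$

for some $\bar\alpha\in\mathbb R$ and $\mu,\nu\in M(\overline\Omega)$. Taking $e=0$ gives (4.2). Taking in addition $t\le0$ and $h\le0$ gives $\bar\alpha\ge0$ and $\mu\ge0$. We set $\bar p=G^*\nu$, which has the required regularity by (2.4).

*Step 4: the optimality conditions.* We evaluate $\Lambda$ at three kinds of points of $\mathcal C$.

At $\bar F$ we get $0\le\Lambda\bar F=\int_{\overline\Omega}(g(x,\bar y)-\delta)\,d\mu$. The integrand is nonpositive, so $\Lambda\bar F=0$ and $\mu$ is concentrated on $\{g(\cdot,\bar y)=\delta\}$. This implies (3.5).

At $\bar F\pm Dz$ we get $\Lambda Dz=0$, that is,

$$\int_{\overline\Omega}z\,d\nu=\int_\Omega\big[f_y(x,\bar y,\bar u)\bar p+\bar\alpha L_y(x,\bar y,\bar u)\big]z\,dx+\int_{\overline\Omega}g_y(x,\bar y)z\,d\mu.$$

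Since $z$ is arbitrary and $A^\star\bar p=\nu$ in $\Omega$ by (2.4), this gives (3.4).

At $F(\bar y,u)$, using $\Lambda\bar F=0$, we get

$$0\le\Lambda\big(F(\bar y,u)-\bar F\big)=\int_\Omega\big[H_{\bar\alpha}(x,\bar y,u,\bar p)-H_{\bar\alpha}(x,\bar y,\bar u,\bar p)\big]dx.$$

Given $v\in K$, choose $u=v$ on the measurable set where the inequality in (3.6) fails, and $u=\bar u$ elsewhere. That set must then have measure zero, which proves (3.6). □

It remains to make the exceptional set in (3.6) independent of $v$.

**LEMMA 4.3.** *Let $\bar p$ be as in Proposition 4.2. Under* **H1)** *or* **H2)**, *condition (3.6) implies (3.7).*

*Proof.* Under **H2)**, apply (3.6) to a countable dense subset of $K$ and use continuity in $v$, as in [2].

Under **H1)**, let $x_0\in\Omega_0$ be a Lebesgue point of $\bar p\in L^{s'}(\Omega)$ and of $\bar H=H_{\bar\alpha}(\cdot,\bar y,\bar u,\bar p)\in L^1(\Omega)$. Almost every point has these properties, and they do not involve $v$.

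Fix $v\in K$ and $\varepsilon>0$. The four functions $\bar p$, $\bar H$, $f(\cdot,\bar y,v)$ and $L(\cdot,\bar y,v)$ have a Lebesgue point at $x_0$. By Chebyshev's inequality, the set where all four are within $\varepsilon$ of their values at $x_0$ has density one at $x_0$. It therefore contains a point where the inequality in (3.6) holds. Letting $\varepsilon\to0$ gives that inequality at $x_0$. Since $v$ is arbitrary and $\bar u(x_0)\in K$, (3.7) follows. □

## 5. Proof of the weak principle

*Proof of Theorem 3.2.* Take

$$\psi(t,h)=\max\Big\{t,\ \max_{\overline\Omega}h\Big\}.$$

Condition (4.1) holds, since a control violating it would satisfy the state constraint and cost less than $\bar u$. Proposition 4.2 gives (3.4)–(3.6), and Lemma 4.3 gives (3.7) under **H1)** or **H2)**.

Inserting $(t,h)=\pm(1,1)$ in (4.2) yields $\bar\alpha+\mu(\overline\Omega)=1$. By (3.2), the set $\{g(\cdot,\bar y)=\delta\}$ does not meet $\Gamma$. Hence $\mu(\Gamma)=0$, and (3.3) follows. □

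## 6. Proof of the strong principle

*Proof of Theorem 3.3.* By (2.2) and Theorem 2.1, there is $N$ such that $|J(y_u,u)|\le N$ for all $u\in\mathcal K$. After replacing $r$ by $\max\{r,2N/\epsilon\}$, inequality (3.1) holds for every $\delta'\ge\delta$. Take

$$\psi(t,h)=t+r\|h^+\|_\infty.$$

Each $u\in\mathcal K$ is feasible for $(P_{\delta'})$ with $\delta'=\delta+\|(g(\cdot,y_u)-\delta)^+\|_\infty$. Therefore

$$J(y_u,u)\ge\inf(P_{\delta'})\ge\bar J-r(\delta'-\delta),$$

which is (4.1). Proposition 4.2 and Lemma 4.3 apply as before. Inserting $(t,h)=(\pm1,0)$ in (4.2) yields $\bar\alpha=1$, and in particular (3.3). □

## REFERENCES

[1] N. ARADA AND J.-P. RAYMOND, *State-constrained relaxed problems for semilinear elliptic equations*, J. Math. Anal. Appl., 223 (1998), pp. 248–271.

[2] J. F. BONNANS AND E. CASAS, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim., 33 (1995), pp. 274–298.

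[3] J. V. BURKE, *Calmness and exact penalization*, SIAM J. Control Optim., 29 (1991), pp. 493–497.

[4] E. CASAS, *Pontryagin's principle for optimal control problems governed by semilinear elliptic equations*, in Control and Estimation of Distributed Parameter Systems: Nonlinear Phenomena, Internat. Ser. Numer. Math. 118, Birkhäuser, Basel, 1994, pp. 97–114.

[5] E. CASAS AND J. YONG, *Maximum principle for state-constrained optimal control problems governed by quasilinear elliptic equations*, Differential Integral Equations, 8 (1995), pp. 1–18.

[6] F. H. CLARKE, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[7] M. V. DOLGOPOLIK AND A. V. FOMINYH, *Exact penalty functions for optimal control problems I: Main theorem and free-endpoint problems*, arXiv:1903.00236, 2019.

[8] D. GILBARG AND N. S. TRUDINGER, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

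[9] A. D. IOFFE, *Necessary and sufficient conditions for a local minimum. 1: A reduction theorem and first order conditions*, SIAM J. Control Optim., 17 (1979), pp. 245–250.

[10] A. D. IOFFE, *An elementary proof of the Pontryagin maximum principle*, Vietnam J. Math., 48 (2020), pp. 527–536.

[11] A. D. IOFFE AND V. M. TIHOMIROV, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[12] X. LI AND J. YONG, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[13] U. RAITUMS, *The maximum principle in optimal control problems for an elliptic equation* (in Russian), Z. Anal. Anwend., 5 (1986), pp. 289–306.

[14] G. STAMPACCHIA, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble), 15 (1965), pp. 189–258.

[15] J. WARGA, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

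[16] J. YONG, *Pontryagin maximum principle for semilinear second order elliptic partial differential equations and variational inequalities with state constraints*, Differential Integral Equations, 5 (1992), pp. 1307–1334.
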